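# Making the Cut: How Much Connectivity Can Graph Neural Networks See?

Claude

*Autonomous unpublished manuscript*

## Abstract

Biconnectivity is a standard probe of the expressive power of graph neural networks (GNNs). The work that introduced it proposed higher orders of connectivity as a hierarchy parallel to that of Weisfeiler and Leman. We show that, for edge connectivity, this hierarchy collapses inside the range of existing architectures. Our approach rests on *ablations*: we contract some color classes of edges, delete others, and examine the resistance metric of what remains. We prove that Local 2-FWL, and hence 3-WL, determines the weight of a minimum cut of every graph and identifies all edges that lie in minimum cuts. We further prove that the simplest subgraph GNN, which marks one node at a time, decides vertex and edge triconnectivity and determines edge connectivity within a factor of two. In contrast, transformers equipped with shortest-path and resistance distances, which solve biconnectivity, cannot approximate connectivity within any factor.

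## 1 Introduction

The expressive power of GNNs is usually measured against the Weisfeiler–Leman (WL) hierarchy (Xu et al., 2019; Morris et al., 2019; Maron et al., 2019). A position in that hierarchy, however, says little about which natural graph parameters a model can compute. Zhang et al. (2023a) therefore studied biconnectivity. They found that (1) many popular architectures cannot detect cut vertices or cut edges, (2) subgraph GNNs with communication between subgraphs can, and (3) so can transformers that receive shortest-path and resistance distances. They closed by proposing triconnectivity and its higher-order analogues as a second hierarchy for comparing models.

**From Biconnectivity to Connectivity.** For practical architectures, that is, those bounded by 2-FWL (equivalently, 3-WL), little is known about the higher levels. The strongest result is that the full 2-FWL test recognizes separators of two nodes (Kiefer & Neuen, 2022). Two questions remain:

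- **Q1** Does each further level of connectivity require a stronger model?
- **Q2** Do the models that solve biconnectivity reach the higher levels?

**The Missing Second Node.** A cut is easy to find once we mark a node on each of its sides, because it then solves a linear program. But 2-FWL cannot simulate refinement with two marked nodes. With a single mark, every node across the cut might have a look-alike on the marked side. Ruling this out is difficult even for very regular graphs. Godsil's (1981) conjecture that a connected class of an association scheme has edge connectivity equal to its degree was proved only recently (Sun et al., 2025).

**Our Contributions.** We make four contributions:

- **C1 Framework.** Using the resistance metrics of ablated graphs, we show that every cut is dominated by a cut that the edge colors define (Theorem 2.8).
- **C2 Collapse.** We answer **Q1** for edge connectivity. Local 2-FWL decides all levels at once, even in weighted graphs, and identifies the edges in minimum cuts (Theorem 4.1).
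- **C3 Triconnectivity.** Addressing **Q2**, we show that one marked node decides vertex and edge triconnectivity, without any communication between subgraphs (Theorem 4.2).
- **C4 Separation.** For every $k$, we construct a $k$-connected graph and a graph with a six-edge cut that distance-based transformers cannot tell apart (Theorem 4.3).

**Structure.** Section 2 develops the framework, and Section 3 reviews related work. We state our results in Section 4 and discuss their limits in Section 5. Appendices A–C contain all proofs.

## 2 The Ablation Framework

We first recall the *refinement tests* under study (2.1), then define *ablations* (2.2) and derive *block domination* (2.3).

**Preliminaries.** Input graphs $G=(V,E)$ are finite, simple, and connected, with $n\ge2$ nodes and $m$ edges. They are unweighted unless stated otherwise. For $P\subseteq V$, $\partial P$ is the set of edges leaving $P$, and $N(P)$ is the set of neighbors of $P$ outside $P$. We write $N[u]$ for the closed neighborhood of $u$, $d_u$ for its degree, $\lambda$ for edge connectivity, and $\kappa$ for vertex connectivity. With $L$ the Laplacian, the resistance distance is
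$$\Omega(u,v)=(e_u-e_v)^\top L^\dagger(e_u-e_v).$$
We write multisets as $\{\!\{\cdot\}\!\}$.

### 2.1 Refinement Tests

Each test below describes the distinguishing power of a family of GNNs. Two graphs are *equivalent* under a test if it produces the same multiset of outcomes on both.

**Definition 2.1 (Distance Refinement).** Start from a constant coloring and iterate
$$\chi^{t+1}(u)=\{\!\{(\operatorname{dist}(u,v),\Omega(u,v),\chi^t(v)):v\in V\}\!\}.$$

This is the GD-WL test of Zhang et al. (2023a) with both of their distances.

**Definition 2.2 (Node Marking).** For each $u\in V$, give $u$ a unique color and run 1-WL. Return the multiset of the $n$ results.

This is DS-WL with node marking (Bevilacqua et al., 2022), the weakest member of the subgraph hierarchy of Zhang et al. (2023b).

**Definition 2.3 (Local 2-FWL).** Let $c^0(u,v)$ record whether $u$ and $v$ are equal, adjacent, or neither, along with the edge weight if there is one. Iterate
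$$c^{t+1}(u,v)=\big(c^t(u,v),\{\!\{(c^t(u,w),c^t(w,v)):w\in N[u]\cup N[v]\}\!\}\big).$$
We write $c(u,v)$ for the stable color and call $c(u,u)$ the *color of node $u$*.

This test, called SLFWL(2) by Zhang et al. (2023b), uses $O(nm)$ messages per round. It is at least as strong as node marking and strictly weaker than 2-FWL.

### 2.2 Ablations

Local 2-FWL colors the edges, which lets us modify a graph one color at a time.

**Definition 2.4 (Classes and Blocks).** An *edge class* is the set of all edges $uv$ with a given value of $\{c(u,v),c(v,u)\}$. For a set $\mathcal F$ of edge classes, the *$\mathcal F$-blocks* are the connected components of the spanning subgraph formed by the classes in $\mathcal F$.

**Definition 2.5 (Ablation).** For a class $R\notin\mathcal F$, the *ablation* $G[\mathcal F,R]$ is the multigraph obtained by contracting the classes in $\mathcal F$, keeping $R$, and deleting all other edges.

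The nodes of an ablation are the $\mathcal F$-blocks. Up to a common edge multiplicity, the components of the ablations we need have the following property.

**Definition 2.6 (Uniform Graph).** A connected simple graph is *uniform* if all its edges $uv$ have the same resistance $\Omega(u,v)$ and the same unordered pair of degrees $\{d_u,d_v\}$.

### 2.3 Block Domination

A small cut forces one of its edges to have unusually high resistance. A uniform graph has no unusual edges.

**Lemma 2.7 (No Bottlenecks).** *The edge connectivity of a uniform graph equals its minimum degree.*

Applying this lemma to one ablation per class yields a statement about all graphs.

**Theorem 2.8 (Block Domination).** *Let $\emptyset\ne P\subsetneq V$, and let $\mathcal F$ be the set of classes with no edge in $\partial P$. There is an $\mathcal F$-block $B\ne V$ such that*
$$|R\cap\partial B|\le|R\cap\partial P|\qquad\text{for every edge class }R.$$

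## 3 Related Work

On *connectivity and WL*, Kiefer & Neuen (2022) show that $k$-FWL recognizes separators of size $k$ for $k\ge2$. For deciding triconnectivity, we replace 2-FWL by the much weaker node-marking test. Linear programs can be averaged over equitable partitions (Grohe et al., 2014), so marking all *pairs* of nodes determines $\lambda$ and $\kappa$. We use the same averaging in Appendix B and claim no novelty for this consequence. Marking pairs, however, is not bounded by 2-FWL.

On *distance encodings*, Black et al. (2024) and Zhang et al. (2024) compare resistance with other positional encodings. Flora et al. (2026) show that resistance alone can be weaker than adjacency on weighted graphs. Haemers (2020) constructs cospectral regular graphs with different connectivity. Our separation (1) uses unweighted graphs, (2) holds for both distances jointly, and (3) has an unbounded gap. It follows the classical pattern of comparing many short cycles with one long cycle.

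On *regular structures*, choosing a smallest side of a minimum cut goes back to Watkins (1970) and Mader (1971). Godsil (1981) bounded the connectivity of graphs whose edges have equal resistance. The closest result to ours is by Sun et al. (2025), who prove Lemma 2.7 for regular graphs by electrical methods. We need two different degrees and give a self-contained proof. To our knowledge, the passage from a single edge class to arbitrary graphs is new. Its matrix-algebra viewpoint follows Rattan & Seppelt (2023).

## 4 Results

We evaluate the three tests in turn and then collect the outcomes.

### 4.1 Local 2-FWL (Q1)

The colors determine the boundary of every block. By block domination, some block is a minimum cut.

**Theorem 4.1 (Minimum Cuts).** *Let $G$ and $H$ be graphs with positive edge weights that share at least one stable Local 2-FWL color. This holds, in particular, if they are equivalent.*

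1. *Their minimum cuts have the same weight.*
2. *If an edge of $G$ and an edge of $H$ have the same color, then either both or neither lie in a minimum cut.*

Thus, for every $k$, deciding $k$-edge-connectivity is within the distinguishing power of any architecture that matches Local 2-FWL or 3-WL. For $\lambda=1$, the second statement is the identification of cut edges.

### 4.2 Node Marking (Q2)

Node marking does not pass edge colors between its runs, so the argument above is unavailable. Instead, we mark a node on the smallest side of a cut and show that this side is too small to hold look-alikes of all other nodes.

**Theorem 4.2 (Triconnectivity).** *If $G$ and $H$ are equivalent under node marking, then*

1. $\lambda(H)\le2\lambda(G)-1$,
2. $\min\{\lambda(G),3\}=\min\{\lambda(H),3\}$, *and*
3. $\min\{\kappa(G),3\}=\min\{\kappa(H),3\}$.

### 4.3 Distance Refinement (Q2)

A long and wide connection is expensive to cut but conducts little current. Its electrical effect can therefore be cancelled through single edges.

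**Theorem 4.3 (Unbounded Gap).** *For every $k\ge2$, there are graphs $G$ and $H$, equivalent under distance refinement, such that*
$$\kappa(G)\le\lambda(G)\le6\qquad\text{and}\qquad\lambda(H)\ge\kappa(H)\ge k.$$

### 4.4 Model Taxonomy

The table summarizes what each test determines at the graph level. Bold entries are proved here for the first time, to our knowledge.

| Test | Biconnectivity | Triconnectivity | $\lambda$ | $\kappa$ |
|---|---|---|---|---|
| Distance refinement | yes | open | **no bounded factor** | **no bounded factor** |
| Node marking | yes | **yes** | **within factor 2** | open |
| Local 2-FWL | yes | **yes** | **exact** | open |
| 2-FWL | yes | yes | **exact** | open |
| Marking pairs | yes | yes | exact | exact |

## 5 Discussion

**Conclusions.** Edge connectivity does not form a hierarchy parallel to WL, since a test strictly below 3-WL decides all its levels. It does separate models that biconnectivity cannot separate. The two distances of the original graph give no approximation, one marked node gives a factor of two, and the resistance metrics of the ablations give the exact value.

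**Limitations.** Our results concern distinguishing power, and they say nothing about network width or training. Theorem 4.2 is a graph-level statement and does not claim that individual separators are identified. For vertex connectivity, our positive results stop at triconnectivity.

**Future Work.** Three questions remain open.

- **F1 Exactness with one mark.** Does node marking determine $\lambda$ exactly?
- **F2 Small orders.** Does distance refinement decide $k$-connectivity for $3\le k\le6$?
- **F3 Vertex cuts.** Does 2-FWL determine $\kappa$?

# Appendix

The appendix has three parts.

- **A. Extended Theory: Ablations.** Proofs of Lemma 2.7 and Theorems 2.8 and 4.1.
- **B. Extended Theory: Node Marking.** Proof of Theorem 4.2.
- **C. Extended Theory: Distance Refinement.** Proof of Theorem 4.3.

## A Extended Theory: Ablations

### A.1 Uniform Graphs

Write $\mathcal E(f,g)=f^\top Lg$. We use three standard facts about connected graphs.

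- **Foster's theorem** (Foster, 1949): $\sum_{uv\in E}\Omega(u,v)=n-1$.
- **Parallel law:** if deleting the edge $uv$ leaves resistance $\Omega'$ between $u$ and $v$, then $\Omega(u,v)=\Omega'/(1+\Omega')$.
- **Bessel's inequality:** for nonconstant, pairwise $\mathcal E$-orthogonal functions $f_i$,
$$\Omega(u,v)\ge\sum_i\frac{(f_i(u)-f_i(v))^2}{\mathcal E(f_i,f_i)}.\tag{1}$$

**Proof of Lemma 2.7.** We have $\sum_{uv\in E}(1/d_u+1/d_v)=n$. By Foster's theorem and uniformity, every edge therefore satisfies $\Omega(u,v)<1/d_u+1/d_v$. Suppose that $\lambda$ is smaller than the minimum degree. We find an edge with
$$\Omega(u,v)\ge1/d_u+1/d_v.\tag{2}$$
If $\lambda=1$, a cut edge has resistance $1$ and satisfies (2). So let $\lambda\ge2$.

Let $P$ be a smallest set with $|\partial P|=\lambda$, and put $Q=V\setminus P$. Both sides have at least two nodes. Let $a_w$ be the number of edges of $\partial P$ at $w$. Moving $w$ to the other side shows that
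$$d_w\ge2a_w\ \text{ for }w\in Q,\qquad d_w\ge2a_w+1\ \text{ for }w\in P.\tag{3}$$

*A sufficient condition.* Take $uv\in\partial P$, with $u$ on either side, and set
$$x=d_u-1,\quad y=d_v-1,\quad\alpha=a_u-1,\quad\beta=a_v-1.$$
Then $x,y\ge\lambda$. Let $h$ be the indicator of the side containing $u$. In the connected graph obtained by deleting $uv$, we have $\mathcal E(h,h)=\lambda-1$, $\mathcal E(h,e_u)=\alpha$, and $\mathcal E(h,e_v)=-\beta$. Hence $e_u$, $e_v$, and $h-(\alpha/x)e_u+(\beta/y)e_v$ are orthogonal there, and all three are nonconstant. By (1),
$$\Omega'\ge\frac1x+\frac1y+\frac{(1-\alpha/x-\beta/y)^2}{\lambda-1-\alpha^2/x-\beta^2/y}.$$
By the parallel law, (2) is equivalent to
$$\Omega'\ge\frac{x+y+2}{xy-1}=\frac1x+\frac1y+\frac{2+1/x+1/y}{xy-1}.$$
Since $x,y\ge\lambda$, the last fraction is at most
$$\frac{2+2/\lambda}{xy(1-\lambda^{-2})}=\frac{2\lambda}{xy(\lambda-1)}.$$
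So (2) follows from
$$xy\Big(1-\frac\alpha x-\frac\beta y\Big)^2\ge2\lambda\Big(1-\frac{\alpha^2/x+\beta^2/y}{\lambda-1}\Big).\tag{4}$$

*Case 1: some node $v$ has $a_v=1$.* Choose $v$ in $Q$ if possible, and let $uv$ be its edge in $\partial P$. Since $\beta=0$ and $y\ge\lambda$, (4) follows from
$$(x-\alpha)^2\ge2x-\frac{2\alpha^2}{\lambda-1}.\tag{5}$$
If $x\ge2\alpha+2$, then $(x-\alpha)^2\ge(x/2+1)^2\ge2x$, and (5) holds.

Otherwise, (3) gives $x=2\alpha+1$ and $u\in Q$. By the choice of $v$, no node of $Q$ then has $a_w=1$. Also $2\le\lambda\le2\alpha+1$, so $\alpha\ge1$, and (5) becomes
$$\alpha^2-2\alpha-1+\frac{2\alpha^2}{\lambda-1}\ge0.$$
For $\alpha\ge2$, the left side is at least $\alpha^2-\alpha-1>0$. For $\alpha=1$, the value $\lambda=3$ would leave exactly one edge of $\partial P$ away from $u$, and its end in $Q$ would have $a_w=1$. Hence $\lambda=2$, and the left side is $0$.

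*Case 2: no node has $a_w=1$.* Let $v$ have the smallest positive $a_v$, and take $uv\in\partial P$. The $a_u$ neighbors of $u$ across the cut each meet at least $a_v$ edges of $\partial P$, so $a_ua_v\le\lambda$. From $(a_u-2)(a_v-2)\ge0$, we get $\alpha+\beta\le\lambda/2$. The left side of (4) is thus at least
$$(\lambda-\alpha-\beta)^2\ge\lceil\lambda/2\rceil^2,$$
which is at least $2\lambda$ when $\lambda\ge7$.

If $\lambda\le6$, then $\partial P$ forms a bipartite graph with minimum degree at least two and at most six edges. It is therefore $C_6$, $K_{2,2}$, or $K_{2,3}$. For $C_6$, we have $(\lambda-\alpha-\beta)^2=16\ge12$, so (4) holds.

In the two complete bipartite cases, take distinct nodes $u,u'\in P$ and $v,v'\in Q$ of that graph. By uniformity, nodes with a common neighbor have equal degree, so $d_{u'}=d_u$ and $d_{v'}=d_v$. The functions $\mathbf 1_P$, $e_u-e_{u'}$, and $e_v-e_{v'}$ are orthogonal in the original graph, and (1) gives
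$$\Omega(u,v)\ge\frac1\lambda+\frac1{2d_u+2}+\frac1{2d_v+2}\ge\sum_{w\in\{u,v\}}\Big(\frac1{2(d_w-1)}+\frac1{2(d_w+1)}\Big)>\frac1{d_u}+\frac1{d_v}.$$
Thus (2) holds in every case, a contradiction. ∎

### A.2 What the Colors Know About Ablations

We consider two graphs $G$ and $H$ at once, possibly equal, and identify classes with the same colors. By induction on Definition 2.3, $c(u,v)$ determines $c(v,u)$. Taking $w=u$ and $w=v$ shows that it also determines $c(u,u)$ and $c(v,v)$.

**Lemma A.1 (Ablation Invariants).** *Fix a set $\mathcal F$ of classes and a class $R$. The following hold across $G$ and $H$.*

1. *If $u$ lies in the block $B$, then the color of $u$ determines the number of nodes of each color in $B$, as well as $|R\cap\partial B|$.*
2. *Either all edges of $R$ lie inside blocks or none does. In the second case, all edges of the ablation have the same multiplicity and the same resistance.*

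*Proof.* Consider block-diagonal matrices indexed by $V(G)\sqcup V(H)$. Call such a matrix *invariant* if, for $u,v$ in the same graph, its $(u,v)$ entry depends only on $c(u,v)$.

For each color $r$ of an adjacent or diagonal pair, let $A_r$ be its indicator matrix. If $M$ is invariant, then so is $MA_r$, because
$$(MA_r)(u,v)=\sum_{w\in N[v]:\ c(w,v)=r}M(u,w)$$
is determined by the stable color $c(u,v)$. Hence every matrix in the real algebra $\mathcal B$ generated by the $A_r$ is invariant.

This algebra contains the identity and the unweighted Laplacian $L_R$ of each class. It also contains the pseudoinverse and the kernel projection of each of its symmetric elements, since these are polynomials in that element. In particular, it contains the orthogonal projection $\Pi$ onto the kernel of $\sum_{R'\in\mathcal F}L_{R'}$.

We have $\Pi(u,v)=1/|B|$ if $u$ and $v$ lie in a common block $B$, and $\Pi(u,v)=0$ otherwise. So the color of $u\in B$ determines $|B|$. Moreover, for $u\in B$, $v\in B'$, and $M\in\mathcal B$, the quantity
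$$\mathbf 1_B^\top M\mathbf 1_{B'}=|B|\,|B'|\,(\Pi M\Pi)(u,v)$$
depends only on $c(u,v)$. Taking $v=u$, with $M=L_R$ or with $M=A_r$ for a diagonal color $r$, proves the first statement.

For $uv\in R$, the entry $\Pi(u,v)$ depends only on $R$, which gives the dichotomy. If $B\ne B'$, their multiplicity in the ablation is $-\mathbf 1_B^\top L_R\mathbf 1_{B'}$. Their resistance is
$$\max_{f=\Pi f}\big(2f(u)-2f(v)-f^\top L_Rf\big)=(e_u-e_v)^\top(\Pi L_R\Pi)^\dagger(e_u-e_v).$$
Both quantities are symmetric in $u,v$ and determined by $c(u,v)$. ∎

**Proof of Theorem 2.8.** The set $P$ is a union of $\mathcal F$-blocks, so no block equals $V$. Define the *type* of a block as its vector of node-color counts, and let $n_\tau$ be the number of blocks of type $\tau$. By Lemma A.1, blocks that share a node color have the same type. Also, $|R\cap\partial B|$ depends only on the type $\tau$ of $B$, and we denote it by $d_R(\tau)$.

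Let $R\notin\mathcal F$. Some edge of $R$ lies in $\partial P$, so no edge of $R$ lies inside a block. All edges of $R$ have the same pair of endpoint colors, so they join the same pair of types $\tau,\tau'$, possibly equal. By Lemma A.1, each nontrivial component of $G[\mathcal F,R]$ is a uniform graph with all edges repeated equally often. The set $P$ splits one of these components, and Lemma 2.7 gives
$$|R\cap\partial P|\ge\min\{d_R(\tau),d_R(\tau')\}.\tag{6}$$
Counting the edges of $R$ from both ends gives
$$n_\tau d_R(\tau)=n_{\tau'}d_R(\tau').\tag{7}$$

Now let $B$ be a block of a most numerous type. If a class $R$ meets $\partial B$, then $R\notin\mathcal F$, and the type of $B$ is one of the types that $R$ joins. By (7), this type attains the minimum in (6). Hence $|R\cap\partial B|\le|R\cap\partial P|$. ∎

### A.3 Minimum Cuts

**Proof of Theorem 4.1.** A shared color yields a shared node color. The color of a node determines the colors of its neighbors, so by connectedness, $G$ and $H$ have the same set of node colors. Weights are constant on classes.

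(1) Apply Theorem 2.8 to a minimum cut of $G$. The resulting block $B$ is also a minimum cut. Choose a node of $H$ whose color occurs in $B$. By Lemma A.1, its block has a boundary of the same positive weight. So the minimum cut of $H$ is no heavier than that of $G$. The reverse inequality follows by symmetry.

(2) Suppose an edge of class $R$ lies in a minimum cut of $G$. Lower the weight of every edge of $R$ by $\varepsilon>0$, keeping the classes fixed. For small $\varepsilon$, the weights stay positive, and every new minimum cut is an old minimum cut that meets $R$.

The inequalities in Theorem 2.8 do not involve weights. Applied to a new minimum cut, they give a set $\mathcal F$ and a block $B$ that is a new minimum cut. Thus $\partial B$ is an old minimum cut and contains an edge $uv\in R$ with $u\in B$.

Every edge of class $R$ in $H$ has an endpoint with the color of $u$. By Lemma A.1, the edge leaves the block of that endpoint, and the boundary of this block has the same weight as $\partial B$. By (1), it is a minimum cut of $H$. The converse follows by symmetry. ∎

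## B Extended Theory: Node Marking

Mark a node $u$, and call the stable 1-WL color classes *cells*. The set $\{u\}$ is a cell, and all nodes of a cell $C$ have equally many neighbors in any given cell $D$. The *quotient graph* joins two cells if there is an edge between them. It is connected.

If $H$ is equivalent to $G$, then marking a suitable node of $H$ gives the same cell sizes and neighbor counts. Consequently, a union of cells in $G$ has a counterpart in $H$ with the same size and equally many boundary edges. Likewise, a union of cells that separates two other unions of cells has a counterpart that does so in $H$.

### B.1 Edge Cuts

Let $\lambda=\lambda(G)$, let $P$ be a smallest set with $|\partial P|=\lambda$, and put $Q=V\setminus P$. Then $|P|\le n/2$, and every nonempty proper subset of $P$ has more than $\lambda$ boundary edges.

Mark any $u\in P$. Set $p_C=|C\cap P|/|C|$ and $\mu=\min_Cp_C$. The size-weighted average of the $p_C$ is at most $1/2$, and $p_{\{u\}}=1$. Hence $\mu<1/2$.

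Writing $e(\cdot,\cdot)$ for edge counts, distinct cells $C$ and $D$ satisfy
$$e(C,D)(p_C-p_D)=e(C\cap P,D\cap Q)-e(C\cap Q,D\cap P),\tag{8}$$
because exactly $e(C,D)p_C$ of the edges between them have their $C$-end in $P$.

**Proof of Theorem 4.2(1).** For $t\in(\mu,1)$, let $U_t$ be the union of the cells with $p_C>t$. This is a nonempty proper subset of $V$. By (8),
$$\int_\mu^1|\partial U_t|\,dt=\sum_{\{C,D\}}e(C,D)\,|p_C-p_D|\le\lambda.$$
Therefore
$$\lambda(H)\le\frac{\lambda}{1-\mu}<2\lambda.\tag{9}$$
∎

**Proof of Theorem 4.2(2).** If $\lambda=1$, then (9) gives $\lambda(H)=1$. By (9) and symmetry, it remains to show that $\mu=0$ when $\lambda=2$.

Suppose $\mu>0$, and let $Z$ be the set of nodes of $P$ in cells with $p_C=\mu$. This is a nonempty proper subset of $P$, so $|\partial Z|\ge3$. Let $U\subsetneq P$ be the union of the cells with $p_C=1$.

Call a pair of adjacent cells with different values of $p$ a *step*. By (8), every step contains an edge of $\partial P$ whose end in $P$ lies in the cell with the larger value. So there are at most two steps, and $p$ takes two or three values.

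If $p$ takes only the values $1$ and $\mu$, then $P=U\cup Z$ and
$$|\partial Z|=\mu|\partial U|+e(Z,Q)<(1-\mu)|\partial U|+e(Z,Q)=2,$$
a contradiction.

Suppose $p$ takes three values $1>\eta>\mu$. Then there are exactly two steps, they join different pairs of values, and each contains exactly one edge of $\partial P$. By (8), a step between $1$ and $\mu$ would have $1/(1-\mu)\in(1,2)$ edges, which is impossible. So one step joins $1$ to $\eta$, with $e_1$ edges, and the other joins $\eta$ to $\mu$, with $e_2$ edges.

Since $e_1=|\partial U|\ge3$, equation (8) gives $\eta=1-1/e_1\ge2/3$. No edge of $\partial P$ ends in $Z$, so $j:=|\partial Z|$ equals $e_2\mu$. By (8), $e_2\eta=j+1$. Hence
$$\mu=\eta\cdot\frac{j}{j+1}\ge\frac23\cdot\frac34=\frac12,$$
a contradiction. ∎

### B.2 Vertex Cuts

Complete graphs are recognized by their degrees. So let $G$ be noncomplete with $\kappa=\kappa(G)\le2$. Among all separators $S$ of size $\kappa$ and all components $P$ of $G-S$, choose a pair with $|P|$ minimal. Put $Q=V\setminus(P\cup S)$. Then $|P|\le|Q|$, and each node of $S$ has a neighbor in every component of $G-S$. By minimality,
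$$|N(Z)|>\kappa\qquad\text{for all }\emptyset\ne Z\subsetneq P.\tag{10}$$

Mark $u\in P$, and let $p_C$ and $q_C$ be the fractions of the cell $C$ that lie in $P$ and in $Q$. No edge joins $P$ to $Q$, so adjacent cells satisfy
$$p_C+q_D\le1.\tag{11}$$

Call a cell *special* if it meets $S$. A *region* is a component of the quotient graph after deleting the special cells. Other cells have $p_C+q_C=1$, so (11) shows that $p$ is constant on each region. It also shows that the value on a region adjacent to a special cell $A$ satisfies
$$p_A\le p\le1-q_A.\tag{12}$$

Let $U(u)$ be the union of the cells in the region of $\{u\}$. Since $p=1$ there, $U(u)\subseteq P$. Any quotient path ending at $\{u\}$ can be followed from any node of its first cell, so $U(u)$ is connected. Finally, $N(U(u))$ is a union of special cells, each with $q=0$.

**Lemma B.1 (Growth).** *Either $U(u)=P$, or there is a node $z\in P$ such that $U(u)$ is a component of $G[P]-z$ and*
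$$|P\setminus(U(u)\cup\{z\})|\ge|P|/2.$$

*Proof.* Write $U=U(u)$ and assume $U\ne P$, so that $|N(U)|>\kappa$ by (10). We have $\sum_C|C|(q_C-p_C)=|Q|-|P|\ge0$, and $\{u\}$ contributes $-1$ to this sum. So some cell $C^*$ has $q_{C^*}>p_{C^*}$. In particular, $p_{C^*}<1/2$.

*Two special cells.* Then $\kappa=2$, and each special cell contains one node of $S$. Name them $A$ and $B$ so that $A\subseteq N(U)$ and $|A|\ge2$. Then $q_A=0$ and $p_A=1-1/|A|\ge1/2$.

If $q_B=0$, every component of $G[Q]$ lies in a single region, and this region is adjacent to $A$. By (12), every cell meeting $Q$ has $p\ge1/2$. This contradicts the existence of $C^*$.

So $j:=|B\cap Q|\ge1$. Then $N(U)=A$, which gives $|A|\ge3$ and $p_A\ge2/3$. The cells $A$ and $B$ are adjacent to each other or to a common region. By (11) or (12), $q_B\le1/3$, and hence $|B\cap P|\ge2j-1\ge j$.

Thus $C^*$ is neither $A$ nor $B$. By (12), its region is not adjacent to $A$. It is therefore adjacent to $B$, and $p_B\le p_{C^*}<1/2$. This forces $|B\cap P|\le j$, so $j=|B\cap P|=1$. Let $Z$ be the set of nodes of $P$ in the region of $C^*$. Since $p_{C^*}\ge p_B>0$, the set $Z$ is nonempty, and it omits $u$. But $N(Z)\subseteq B\setminus Q$ has at most two nodes, contradicting (10).

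*One special cell.* This cell is $A=N(U)$. Every region is adjacent to it, so all cells have $p\ge p_A=1-\kappa/|A|$. The existence of $C^*$ gives $\kappa<|A|<2\kappa$. Hence $\kappa=2$ and $A=S\cup\{z\}$ for some $z\in P$, and $U$ is a component of $G[P]-z$.

The cells meeting $Q$ are disjoint from $U\cup A$ and have $p\ge1/3$. Together, they contain at least $|Q|/2\ge|P|/2$ nodes of $P$. ∎

**Proof of Theorem 4.2(3).** Choose $u\in P$ so that $U=U(u)$ is as large as possible, and suppose $U\ne P$. Take $z$ from Lemma B.1. The sets $U\cup\{z\}$ and $P\setminus U$ are both connected, both larger than $U$, and share only $z$.

Now apply Lemma B.1 with $z$ marked. Either $U(z)=P$, or $U(z)$ is the component of $z$ in $G[P]-z'$ for some $z'\ne z$. In both cases, $U(z)$ contains one of the two sets above. This contradicts the choice of $u$.

So $U=P$, and $P$, $S=N(P)$, and $Q$ are unions of cells. Hence $\kappa(H)\le\kappa(G)$, and the claim follows by symmetry. ∎

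**Marking Pairs.** For completeness, we verify the last row of the taxonomy. Mark one node on each side of a minimum edge cut. Then $\mu=0$, and the argument for (9) gives $\lambda(H)\le\lambda(G)$. For a minimum separator $S$ of any size, mark one node in $P$ and one in $Q$. By (11), the intervals $[p_C,1-q_C]$ of adjacent cells intersect. So for each $t\in(0,1)$, the cells whose intervals contain $t$ separate the marks. Their total size averages to $|S|$ over $t$, which gives $\kappa(H)\le\kappa(G)$.

## C Extended Theory: Distance Refinement

### C.1 Construction

Fix $k\ge2$ and put $s=3k$. Define
$$T=\begin{pmatrix}k+1&-1&&&\\-1&2s+2&-1&&\\&-1&s&1&\\&&1&3s&-1\\&&&-1&k+1\end{pmatrix},\qquad\ell=\det T.$$
By Gershgorin's theorem, all eigenvalues of $T$ are at least $2$, so $\ell\ge32$. The cofactor formula gives $(T^{-1})_{15}=-1/\ell$.

**Definition C.1 (Ring Graph).** Let $\sigma$ be a permutation of $\{1,\dots,s\}$ whose cycles all have length at least three. For each index $i$, the graph $G_\sigma$ has the following nodes and edges.

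- *Layers* $X_i^0,\dots,X_i^{\ell-1}$, each an independent set of $k$ nodes. With $X_i^\ell:=X_{\sigma(i)}^0$, consecutive layers are completely joined. We call $X_i^0$ a *hub*.
- *Ports* $p_i$ and $p_i'$, joined to all of $X_i^0$ and all of $X_i^\ell$, respectively.
- *Gates* $g_i$ and $g_i'$, joined to $p_i$ and $p_i'$, respectively. All $2s$ gates form a clique.
- An *inverter* $w_i$, joined to $g_i$ and to every $g_j'$ with $j\ne i$.

The layers and ports form the *rim*. We write nodes as pairs $(a,i)$, where the *role* $a$ identifies the node among those of index $i$.

**Definition C.2 (Local Function).** A function of two nodes $(a,i)$ and $(b,j)$ is *local* if it depends only on $a$, $b$, and which of the following holds: $j=i$, $j=\sigma(i)$, $j=\sigma^{-1}(i)$, or none of these. It may not depend on $\sigma$ in any other way.

The four alternatives are mutually exclusive because all cycles of $\sigma$ have length at least three.

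### C.2 Both Distances Are Local

**Lemma C.3 (Resistance).** *The resistance distance of $G_\sigma$ is local.*

*Proof.* Let $Z$ be the permutation matrix with $Z_{i,\sigma(i)}=1$, and let $J_r$ be the $r\times r$ all-ones matrix. The Laplacian has the form
$$L=\Lambda_0\otimes I+\Lambda_1\otimes Z+\Lambda_1^\top\otimes Z^{-1}+\Lambda_2\otimes J_s,$$
where the $\Lambda$'s are indexed by roles and do not depend on $\sigma$. It preserves the space of vectors that are constant on each role, and its action there does not depend on $\sigma$.

On the orthogonal complement $W$, the last term vanishes. Listing the hub roles first, $L$ acts on $W$ by substituting $z=Z$ into
$$\Lambda(z)=\begin{pmatrix}(2k+2)I&-(B_0^\top+z^{-1}B_1^\top)\\-(B_0+zB_1)&K\end{pmatrix}.$$
Here, $B_0$ records the edges from $X_i^1$ and $p_i$ to the hub $X_i^0$. Similarly, $B_1$ records the edges from $X_i^{\ell-1}$ and $p_i'$ to the next hub.

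The positive definite matrix $K$ is a direct sum of two parts. One is $T$, on the roles $(p,g,w,g',p')$. Its positive off-diagonal entry arises because the Laplacian block between inverters and primed gates is $I-J_s$. The other part belongs to the inner layers. On layer-constant vectors, it acts as $k$ times the tridiagonal matrix of order $\ell-1$ with entries $-1,2,-1$. The inverse of that tridiagonal matrix has corner entry $1/\ell$.

The two parts therefore contribute
$$B_0^\top K^{-1}B_1=\frac1\ell J_k+(T^{-1})_{15}J_k=0.$$
Hence the Schur complement on the hubs,
$$\Sigma=(2k+2)I-B_0^\top K^{-1}B_0-B_1^\top K^{-1}B_1,$$
does not depend on $z$. It is invertible because $G_\sigma$ is connected, so that $L$ is positive definite on $W$. With $Y(z)=K^{-1}(B_0+zB_1)$, block inversion gives
$$\Lambda(z)^{-1}=\begin{pmatrix}\Sigma^{-1}&\Sigma^{-1}Y(z^{-1})^\top\\Y(z)\Sigma^{-1}&K^{-1}+Y(z)\Sigma^{-1}Y(z^{-1})^\top\end{pmatrix}.$$
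Only the powers $z^{-1},1,z$ occur. Adding the action on the role-constant vectors, we obtain
$$L^\dagger=M_{-1}\otimes Z^{-1}+M_0\otimes I+M_1\otimes Z+M_*\otimes J_s$$
with matrices $M_{-1},M_0,M_1,M_*$ that do not depend on $\sigma$. So $L^\dagger$ is local, and hence so is $\Omega$. ∎

**Lemma C.4 (Shortest Paths).** *The shortest-path distance of $G_\sigma$ is local.*

*Proof.* The neighbors of an inverter form a clique, so no inverter is an interior node of a shortest path. Distances among gates and inverters depend only on the roles and on whether the indices agree.

For a rim node $u$ of index $i$, let $\rho(u)$ be its distance to the set of gates. Its nearest gates lie among $g_i$, $g'_{\sigma^{-1}(i)}$, $g_{\sigma(i)}$, and $g_i'$. The role of $u$ determines both $\rho(u)$ and which of these four are nearest.

The distance from $u$ to a gate is $\rho(u)$ if that gate is nearest, and $\rho(u)+1$ otherwise. The distance from $u$ to an inverter is $\rho(u)+1$ if the inverter is adjacent to a nearest gate, and $\rho(u)+2$ otherwise. Both rules are local.

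Now let $u$ and $v$ be rim nodes. There is always a walk of length at most $\rho(u)+\rho(v)+1$ between them. Each gate has only one rim neighbor, so a path that leaves the rim contains two gates and has at least this length.

Any two hubs are within distance $5<\ell$. Hence a shortest path that stays in the rim meets at most one hub. Such a path lies within the subgraph formed by one hub, its two ports, and its two adjacent runs of inner layers. This subgraph is the same for all $\sigma$. Whether it contains $u$ and $v$, and in which positions, is determined by their roles and the relation between $i$ and $j$. So the minimum length of such a path is local, and hence so is $\operatorname{dist}(u,v)$. ∎

### C.3 The Gap

**Proof of Theorem 4.3.** Let $G=G_\sigma$ for a permutation with $k$ cycles of length three, and let $H=G_{\sigma'}$ for a single cycle of length $s$.

For any index $i$, the four alternatives of Definition C.2 hold for $1$, $1$, $1$, and $s-3$ indices $j$, in both graphs. By Lemmas C.3 and C.4 and induction on $t$, the color $\chi^t(a,i)$ depends only on $a$ and is the same in $G$ and $H$. So the graphs are equivalent under distance refinement.

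In $G$, take the rim nodes belonging to one cycle of $\sigma$. Exactly six edges leave this set, one at each port. Hence $\kappa(G)\le\lambda(G)\le6$.

In $H$, delete fewer than $k$ nodes. Every layer keeps a node, so the remaining rim is connected. The remaining gates form a clique, and every remaining inverter keeps one of its $s$ neighbors. At least one of the $2s$ disjoint edges between ports and gates survives. So the remaining graph is connected, and $\lambda(H)\ge\kappa(H)\ge k$. ∎
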